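# A Short Energy Proof of Convergence for the Adaptive Fast Smooth Second-Order Sliding Mode Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main convergence result of Wang, Li, He and Gao for their adaptive fast smooth second-order sliding mode algorithm with parameter $m>2$. Without perturbation, the sliding variable and its derivative vanish in finite time. Under a bounded perturbation, they enter and remain in a neighborhood of the origin. In both cases the time bound is logarithmic in the size of the initial state. The proof writes the algorithm as a Liénard system and uses one energy identity and the Cauchy–Schwarz inequality. It needs no matrices, and it holds for all positive gains, so the gain inequality of the original result is unnecessary. The tracking and observer theorems for the 3-DOF helicopter model without actuator saturation are then deduced.

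**Index Terms:** Adaptive gain, finite-time convergence, Liénard system, smooth second-order sliding mode, 3-DOF helicopter.

## I. Introduction

A helicopter attitude controller must reject disturbances of unknown size without making the motors chatter. Second-order sliding mode algorithms suit this task because their control signal is continuous. Their stability proofs matter in practice, since each inequality that a proof requires becomes a constraint on tuning.

The basic algorithm of this kind is super-twisting [2]. In [3], linear terms are added to accelerate the motion far from the origin, and a Lyapunov function quadratic in three auxiliary variables is introduced. In [4], the gains are driven by one adaptive parameter. In [5], the discontinuous term is replaced by a fractional power, and a fast version of that algorithm is given in [6]. Wang, Li, He and Gao [1] combine these features. Their main result, Proposition 1, from which their controller and observer theorems are derived, assumes that

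$$
m^2k_3k_4>\Big(\frac{m^3k_3}{m-1}+(2m-1)^2k_1^2\Big)k_2^2 . \tag{1}
$$

Its proof lifts the two states to three, estimates the eigenvalues of four $3\times3$ matrices, and invokes two finite-time lemmas. The multivariable extension [7] and the later observer design [8] keep both this argument and condition (1).

Other analyses treat related systems. In [9], all positive gains are allowed, but the second feedback nonlinearity must be proportional to the product of the first and its derivative, which is not so in [1]. The recent framework [10] proves that suitable constant gains exist for discontinuous chains of any order.

We keep the Lyapunov function of [1], whose form is due to Moreno and Osorio [3], and observe that it is the sum of the two classical energies of a Liénard equation. Adding these energies is an old device, which we recall from the work of Burton (see [11] for background). The slope of the first nonlinearity then appears as the decay rate, as it does in [9]. The contributions are as follows.

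1) Both parts of [1, Proposition 1] are obtained from one scalar inequality, for every $m>2$ and all positive $k_1,\dots,k_4$, without (1).
2) A bounded weight absorbs the effect of adaptation from time zero. The gain need only be positive and nondecreasing with bounded rate.
3) The tracking and observer theorems of [1] are proved without citing any stability lemma. As in the proofs in [1], the fast time bound in the tracking theorems concerns the reaching stage.

Section II states the model and proves the main proposition. Section III treats the controller and the observer. Section IV compares the two proofs, and Section V concludes.

*Notation:* We write $\operatorname{sig}^a(x)=|x|^a\operatorname{sgn}(x)$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. Uniqueness of solutions is never assumed.

## II. Problem Formulation and Preliminaries

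### A. The Helicopter Model

With the physical constants grouped, the elevation $\alpha$ and the pitch $\beta$ in [1] obey

$$
\ddot\alpha=b_\alpha u_\alpha-b_0\cos\alpha+D_\alpha,\qquad \ddot\beta=b_\beta u_\beta+D_\beta . \tag{2}
$$

Here $b_0,b_\alpha,b_\beta>0$ are known, $u_\alpha$ is the total thrust multiplied by $\cos\beta$, and $u_\beta$ is the thrust difference. As in the analysis of [1], the states are measured and both inputs can be assigned freely. Thus $\cos\beta\ne0$, and saturation is not modeled.

**Assumption 1.** Along the motion, each lumped disturbance $D$ is Lipschitz in time, with $|\dot D|\le\delta$ for some unknown $\delta\ge0$.

**Assumption 2.** The references $\alpha_d,\beta_d$ and their first two derivatives are bounded and known.

### B. A Definition and a Lemma

**Definition 1.** Finite-time convergence to a set is *fast* if the state stays in the set after a time at most $A\ln(1+BV(0)^a)$. Here $V$ is the Lyapunov function, and $A,B,a>0$ do not depend on the initial state.

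This is the form of the time bounds in [1] and [13]. The next lemma concerns the sliding surface and is used only in Section III. Its unperturbed case is due to Bhat and Bernstein [14]. The proof uses the standard addition of a cross term to a power of the energy; compare [15], [16].

**Lemma 1.** *Let $\gamma_1,\gamma_2>0$, $0<p<1$ and $\sigma=2p/(1+p)$. Consider*

$$
\dot e_1=e_2,\qquad \dot e_2=-\gamma_1\operatorname{sig}^p(e_1)-\gamma_2\operatorname{sig}^\sigma(e_2)+w(t), \tag{3}
$$

*where $|w|\le\Delta$ and $\Delta\ge0$. There is a constant $K=K(\gamma_1,\gamma_2,p)$ such that every solution satisfies, from some finite time on,*

$$
|e_1|\le K\Delta^{1/p},\qquad |e_2|\le K\Delta^{1/\sigma}. \tag{4}
$$

*Proof:* Put

$$
H=\frac{\gamma_1|e_1|^{1+p}}{1+p}+\frac{e_2^2}{2},\qquad \nu=\frac12+\frac1{1+p}>1,\qquad Z=H^\nu+\eta e_1e_2 .
$$

Since $|e_1e_2|$ is at most a constant times $H^\nu$, we have $H^\nu/2\le Z\le2H^\nu$ for small $\eta>0$. Along (3),

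$$
\begin{aligned}
\dot Z={}&-\nu\gamma_2H^{\nu-1}|e_2|^{1+\sigma}
+\eta\big(e_2^2-\gamma_1|e_1|^{1+p}-\gamma_2e_1\operatorname{sig}^\sigma(e_2)\big)\\
&+(\nu H^{\nu-1}e_2+\eta e_1)w .
\end{aligned}
$$

The first term is at most $-\nu\gamma_22^{1-\nu}e_2^2$, because $2\nu-2=1-\sigma$. Young's inequality gives $\gamma_2|e_1||e_2|^\sigma\le\frac12\gamma_1|e_1|^{1+p}+a_0e_2^2$ for a constant $a_0$. Fix $\eta$ so small that also $\eta(1+a_0)<\nu\gamma_22^{1-\nu}$. Then, for some constants $a_1,a_2>0$,

$$
\dot Z\le-2a_1H+a_2\Delta H^{1/(1+p)} .
$$

Let $H_*=(a_2\Delta/a_1)^{(1+p)/p}$. Whenever $Z>2H_*^\nu$, we have $H>H_*$, and so $\dot Z\le-a_1H\le-a_1(Z/2)^{1/\nu}$. In that region $Z^{1-1/\nu}$ decreases at a rate bounded away from zero. Hence $Z\le2H_*^\nu$ from some finite time on. This gives $H\le4H_*$, and (4) follows. ∎

### C. The Main Proposition

The algorithm of [1] is

$$
\begin{aligned}
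\dot s&=-k_1L^{\frac{m-1}{m}}\operatorname{sig}^{\frac{m-1}{m}}(s)-k_2Ls+\varphi,\\
\dot\varphi&=-k_3L^{\frac{2m-2}{m}}\operatorname{sig}^{\frac{m-2}{m}}(s)-k_4L^2s+d(t),
\end{aligned} \tag{5}
$$

with the adaptive law

$$
\dot L=\kappa\ \text{ if }|s|\ge\varepsilon,\qquad \dot L=0\ \text{ otherwise}, \tag{6}
$$

where $\kappa,\varepsilon>0$. We use only the properties

$$
L(0)=\ell>0,\qquad 0\le\dot L\le\kappa, \tag{7}
$$

which also hold for Filippov solutions of (6). Under (7) and with $d$ bounded, solutions of (5) extend to all $t\ge0$, since the right-hand side grows at most linearly in $(s,\varphi)$.

Set $x=Ls$, $v=\dot s$ and

$$
f(x)=k_1\operatorname{sig}^{\frac{m-1}{m}}(x)+k_2x,\qquad
g(x)=k_3\operatorname{sig}^{\frac{m-2}{m}}(x)+k_4x,\qquad
G(x)=\int_0^xg(y)\,dy .
$$

Then (5) takes the Liénard form

$$
\dot s=v=\varphi-f(x),\qquad \dot\varphi=-Lg(x)+d . \tag{8}
$$

Its two energies are $G+\varphi^2/2$ and $G+v^2/2$. For constant $L$ and $d=0$, their derivatives are $-Lfg$ and $-Lf'v^2$. We use their sum,

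$$
V=2G(x)+\tfrac12\varphi^2+\tfrac12v^2 . \tag{9}
$$

**Proposition 1.** *Let $m>2$ and $k_1,k_2,k_3,k_4>0$. Suppose that $L$ satisfies (7) and $|d|\le\delta$. There are constants $A,B,C>0$, depending only on $m,k_1,\dots,k_4,\kappa,\ell$, with the following property. Along every solution of (5), $V$ is bounded, and for all*

$$
t\ge T:=A\ln\!\big(1+B\,V(0)^{1/(2m-2)}\big) \tag{10}
$$

*the following statements hold.*

*(i) If $d=0$, then $s=\dot s=\varphi=0$. Moreover, the origin of (5) is Lyapunov stable.*

*(ii) In general,*

$$
\max\{L|s|,\,|\dot s|,\,|\varphi|\}\le\Delta:=C\min\big\{\delta,\ \delta^{\frac{m-1}{m-2}}\big\}. \tag{11}
$$

*Proof:* We estimate $\dot V$, absorb the adaptation term, and integrate. Steps 1 and 2 concern times at which $s\ne0$.

**Step 1.** Let $\lambda=\dot L/L$, so that $\dot x=Lv+\lambda x$. From (9) and $v=\varphi-f$, we get $\dot V=(2g-f'v)\dot x+(\varphi+v)\dot\varphi$. Since $\varphi+v=2v+f$, the terms $\pm2Lgv$ cancel, leaving

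$$
\dot V=-L\,(fg+f'v^2)+\lambda\,(2xg-xf'v)+(\varphi+v)\,d . \tag{12}
$$

With $r=|x|^{-1/m}$,

$$
\begin{aligned}
f&=(k_2+k_1r)\,x, & f'&=k_2+\tfrac{m-1}{m}k_1r,\\
g&=(k_4+k_3r^2)\,x, & 2G&=\big(k_4+\tfrac{m}{m-1}k_3r^2\big)x^2 .
\end{aligned}
$$

Thus $0<f'\le f/x$ and $xg\le2G\le2xg$. By Cauchy–Schwarz, $f^2\le(k_1^2/k_3+k_2^2/k_4)\,xg$. Put $M=2+k_1^2/k_3+k_2^2/k_4$. As $\varphi^2/2\le f^2+v^2$, we obtain $V\le M(xg+v^2)$. The three terms of (12) are therefore controlled by

$$
\begin{aligned}
fg+f'v^2&\ge f'\,(xg+v^2)\ge f'V/M,\\
2xg-xf'v&\le4G+|\varphi-v|\,|v|\le4V,\\
|\varphi+v|&\le2\sqrt V .
\end{aligned}
$$

Let $R=\sqrt V$. From $V\ge2G\ge k_3r^{-(2m-2)}$ we get $f'\ge k_2+\frac12k_1(\sqrt{k_3}/R)^{1/(m-1)}$. Dividing (12) by $2R$ gives

$$
\dot R\le-L\,(c_1R^q+2c_2R)+2\lambda R+\delta, \tag{13}
$$

where

$$
q=\frac{m-2}{m-1},\qquad c_1=\frac{k_1k_3^{1/(2m-2)}}{4M},\qquad c_2=\frac{k_2}{4M}.
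$$

**Step 2.** Define the nonincreasing weight $\omega=\max\{1,\,2\kappa/(c_2L^2)\}$, and let $\omega_0$ be its initial value. Then

$$
\dot\omega/\omega+2\lambda\le c_2L .
$$

Indeed, the left side is zero when $c_2L^2<2\kappa$, and otherwise it is at most $2\kappa/L\le c_2L$. Put $U=\omega R$ and $\psi(y)=c_1y^q+c_2y$. Since $\omega\ge\omega^q$ and $L\ge\ell$, (13) yields

$$
\dot U\le-\ell\,\psi(U)+\omega_0\delta . \tag{14}
$$

**Step 3.** Define $\rho\ge0$ by $\ell\psi(\rho)=2\omega_0\delta$, and let

$$
\Theta(u)=\int_0^u\frac{2\,dy}{\ell\,\psi(y)}=\frac{2(m-1)}{\ell c_2}\ln\Big(1+\frac{c_2}{c_1}u^{1/(m-1)}\Big).
$$

By (14), $\frac{d}{dt}\Theta(U)\le-1$ wherever $U>\rho$ and $s\ne0$.

The zeros of $s$ cause no difficulty (compare [12]). By (8), $s$ is continuously differentiable. If $s=0$ and $U>0$, then $\dot s=\varphi\ne0$, so this zero is isolated. The function $\Theta(U(t))+t$ is continuous, and it is locally absolutely continuous where $s\ne0$. It is therefore nonincreasing on every interval on which $U>\rho$.

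Consequently $U$ cannot leave $[0,\rho]$ once it is there, and $U\le\max\{U(0),\rho\}$ at all times. Since $\Theta\ge0$, $U$ reaches $[0,\rho]$ by the time $T=\Theta(U(0))$, which has the form (10).

For $t\ge T$ we have $k_4L^2s^2+\frac12\varphi^2+\frac12\dot s^2\le V\le\rho^2$. Both $c_2\rho$ and $c_1\rho^q$ are at most $2\omega_0\delta/\ell$, which proves (ii). If $d=0$, take $\delta=\rho=0$. Then $V=0$ for $t\ge T$ and $V\le\omega_0^2V(0)$ at all times, which proves (i). ∎

**Remark 1.** Under the law (6), the gain is bounded by $\max\{L(T),\Delta/\varepsilon\}$. Indeed, if $t\ge T$ and $L>\Delta/\varepsilon$, then $|s|<\varepsilon$ by (11), so $\dot L=0$.

**Remark 2.** The proof also covers $s,\varphi,d\in\mathbb R^n$, with $\operatorname{sig}^a(x)=\|x\|^{a-1}x$, with $G$ the radial potential of $g$, and with products read as inner products. The Jacobian $J$ of $f$ is symmetric. Its smallest eigenvalue is $f':=k_2+\frac{m-1}{m}k_1r$, with eigenvector $x$. The only change in (12) is that $f'v^2$ becomes $v^{\mathsf T}Jv\ge f'\|v\|^2$. Hence [7, Proposition 1] also holds without (1).

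## III. Controller and Observer Design

The controller and the observer below are those of [1]. Throughout, $m>2$, the gains $k_i$ and $\gamma_i$ are arbitrary positive numbers, $0<p<1$, and $L$ satisfies (7). The quantities $T$ and $\Delta$ are those of Proposition 1.

### A. System Transformation

Let $e_1$ be the tracking error in either channel of (2). Then

$$
\dot e_1=e_2,\qquad \dot e_2=bu+h+D . \tag{15}
$$

For elevation, $b=b_\alpha$ and $h=-b_0\cos\alpha-\ddot\alpha_d$. For pitch, $b=b_\beta$ and $h=-\ddot\beta_d$. With $z=\gamma_1\operatorname{sig}^p(e_1)+\gamma_2\operatorname{sig}^\sigma(e_2)$, the sliding variable and the control are

$$
s=e_2+\int_0^tz\,d\tau,\qquad
u=-\frac1b\Big(h+z+f(Ls)+\int_0^tLg(Ls)\,d\tau\Big). \tag{16}
$$

Put $\varphi=D-\int_0^tLg(Ls)\,d\tau$. Substitution shows that $(s,\varphi)$ solves (8) with $d=\dot D$, and that $(e_1,e_2)$ solves (3) with $w=\dot s$. Since $\dot s$ is bounded and the right-hand side of (3) grows at most linearly, the errors cannot escape in finite time.

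### B. Constant Disturbance

**Theorem 1.** *Under Assumption 2, let $D$ be constant. The control (16) gives $s=\dot s=0$ for $t\ge T$. After a further finite time, $e_1$ and $e_2$ are identically zero.*

*Proof:* Apply Proposition 1(i), and then Lemma 1 on $[T,\infty)$ with $\Delta=0$. ∎

### C. Time-Varying Lumped Disturbance

**Theorem 2.** *Under Assumptions 1 and 2, the control (16) gives $|s|\le\Delta/\ell$ and $|\dot s|\le\Delta$ for $t\ge T$. After a further finite time, the tracking errors remain in the region (4).*

*Proof:* Apply Proposition 1(ii), and then Lemma 1 on $[T,\infty)$. ∎

**Remark 3.** The logarithmic time bound cannot be extended from the reaching stage to the tracking error. If $D=0$ and $e_2(0)=0$, then $s\equiv0$ and the errors solve (3) with $w=0$. That system is invariant under $e_1(t)\mapsto\theta e_1(\theta^{-(1-p)/2}t)$ for $\theta>0$, so its settling time scales as $|e_1(0)|^{(1-p)/2}$.

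**Remark 4.** The proof of [1, Theorem 2], though not its statement, names the radius $(\Delta/\gamma_1)^{1/p}$ for $e_1$. It obtains this value by applying a constant-coefficient result to a time-varying coefficient. Lemma 1 proves the same order in $\Delta$, and we do not claim that particular constant.

### D. The Observer

For the channel (15), let $s=e_2-\hat e_2$ and

$$
\dot{\hat e}_2=bu+h+\hat D,\qquad \hat D=f(Ls)+\chi,\qquad \dot\chi=Lg(Ls). \tag{17}
$$

**Theorem 3.** *Under Assumption 1, the observer (17) satisfies $|D-\hat D|\le\Delta$ for $t\ge T$. If $D$ is constant, then $\hat D=D$ for $t\ge T$.*

*Proof:* With $\varphi=D-\chi$, the pair $(s,\varphi)$ solves (8) with $d=\dot D$. Since $\dot s=D-\hat D$, both claims follow from Proposition 1. ∎

## IV. Comparison with the Earlier Proof

Expanding (9) in the variables $\xi=(\operatorname{sig}^{(m-1)/m}(x),\,x,\,\varphi)$ gives exactly the function $\xi^{\mathsf T}P\xi$ of [1]. The time bound (10) and the residual set $\{\ell\psi(\sqrt V)\le2\omega_0\delta\}$ have the same form and exponents as those in [1]. No numerical comparison of the constants is claimed. The arguments differ as follows.

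| Task | Proof in [1], [7], [8] | Present proof |
|---|---|---|
| Derivative of $V$ | Lifted system in three variables | Identity (12) |
| Dissipation | Definiteness and eigenvalues of three matrices | Cauchy–Schwarz in two terms |
| Adaptation | A fourth matrix and an unspecified waiting time | The weight $\omega$, from time zero |
| Zeros of $s$ | Not discussed | Isolated while $V>0$ |
| Conclusion | Two cited lemmas, one for each case | One integral for both cases |
| Gains | Condition (1) | All positive values |

The identity (12) also explains where (1) comes from. In [1], the dissipation $fg+f'v^2$ is expanded and divided between two quadratic forms in $\xi$. Each form is then required to be positive definite, as if $\xi_1$ and $\xi_2$ were independent. Before expansion, the dissipation is already a sum of two nonnegative terms. For example, the gains $k_1=k_2=k_3=k_4=1$ violate (1) for every $m>2$, yet they are covered by Proposition 1.

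## V. Conclusion

The adaptive fast smooth second-order sliding mode algorithm is a Liénard system with a varying scale, and the sum of its two energies gives a scalar differential inequality directly. For $m>2$, arbitrary positive gains and any positive nondecreasing adaptive gain of bounded rate, this inequality proves fast finite-time convergence without perturbation and fast finite-time ultimate boundedness under bounded perturbations. The helicopter tracking and observer theorems follow.
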